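# Stability of Landmark MDS without a spectral gap

Claude

*Autonomous unpublished manuscript*

**Running title:** Gap-free stability of Landmark MDS.

**Abstract:** De Silva and Tenenbaum showed that a $k$-dimensional Landmark MDS embedding is stable to first order when the $k$-th eigenvalue of the landmark inner-product matrix is positive and separated from the next. We prove bounds for finite perturbations which need neither hypothesis. After a single orthogonal change of coordinates, the sensitivity of the $j$-th coordinate is $\sqrt{\lambda_j}/(\lambda_j-\lambda_{k+1})$ in the embedding matrix, and $1/\lambda_j$ times this in the triangulation matrix. The bounds hold for non-Euclidean data and in every unitarily invariant norm, and their leading constants are best possible. They yield an error bound for each triangulated point which is free of the aspect ratio of the landmarks. We also determine the worst-case total error for a given spectrum and noise level, up to an absolute constant.

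**Keywords:** multidimensional scaling, landmarks, triangulation, perturbation theory, Procrustes alignment

## 1 Introduction

Classical multidimensional scaling (MDS) turns a table of distances into points of $\mathbb R^k$. Landmark MDS (LMDS) [1] makes this affordable for large data sets. It embeds $n$ landmarks as the columns of a matrix $L_k$, and then places every other point using a triangulation matrix $L_k^\sharp$. Since distances are seldom known exactly, it is important to know how these two matrices respond to errors.

Following Sibson [2], de Silva and Tenenbaum answered this question to first order [1, Theorem 5]. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the landmark inner-product matrix, and assume $\lambda_k>\max(0,\lambda_{k+1})$. If the squared distances change at rate $\phi$ then, up to an orthogonal transformation, $L_k$ and $L_k^\sharp$ change at rates whose Frobenius norms are at most

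$$\left[\frac{1}{4\lambda_k^{1/2}}+\frac{\lambda_1^{1/2}}{2(\lambda_k-\lambda_{k+1})}\right]\|\phi\|_F\quad\text{and}\quad\left[\frac{1}{4\lambda_k^{3/2}}+\frac{1}{2\lambda_k^{1/2}(\lambda_k-\lambda_{k+1})}\right]\|\phi\|_F. \tag{1}$$

Arias-Castro, Javanmard and Pelletier [3] later obtained bounds for finite perturbations, assuming that the true landmarks are Euclidean and span exactly $k$ dimensions. Vishwanath and Arias-Castro [4] treat classical MDS with random noise under the same assumption.

All these results judge the whole embedding by its least stable coordinate. They say nothing when $k$ is too large, or when the eigenvalues decay so slowly that every gap is below the noise level. The difficulty is greatest for triangulation, because one small perturbed eigenvalue can make $L_k^\sharp$ arbitrarily large.

In this paper we show that such instability can be confined to the coordinates whose eigenvalues lie within three times the noise level of $\lambda_{k+1}$. Every other coordinate obeys an optimal bound of its own, in both matrices at once. Section 2 states the results and Section 3 gives examples. The main proofs are in Section 4, and Section 5 discusses related work.

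## 2 Perturbation bounds for Landmark MDS

We write $|\cdot|$ for Euclidean length and $\|\cdot\|_{\rm op}$ for the operator norm. The symbol $\|\cdot\|$ denotes an arbitrary unitarily invariant norm, extended to smaller matrices by padding with zeros.

### 2.1 The algorithm and its perturbation

The squared distances between landmarks form an $n\times n$ matrix $\Delta$. We assume only that it is symmetric with zero diagonal. Put $H=I-\mathbf 1\mathbf 1^T/n$. LMDS proceeds as follows.

- Form $B=-\frac12H\Delta H$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenvectors $v_i$. Ties are broken arbitrarily. Once the positive eigenvalues run out, set $\lambda_i=0$ and $v_i=0$.
- Form the $k\times n$ matrices $L_k$ and $L_k^\sharp$ with rows $\lambda_i^{1/2}v_i^T$ and $\lambda_i^{-1/2}v_i^T$. Both rows are zero if $\lambda_i=0$.
- Given the vector $\delta_a$ of squared distances from a point $a$ to the landmarks, output
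$$x_a=L_k^\sharp b_a,\qquad b_a=-\tfrac12H(\delta_a-\Delta\mathbf 1/n).$$

The last step goes back to Gower [5].

Hats denote the same quantities computed from $\hat\Delta=\Delta+\phi$ and $\hat\delta_a=\delta_a+\zeta_a$. Put $\beta=\hat B-B=-\frac12H\phi H$, so that $\|\beta\|\le\|\phi\|/2$. Every symmetric $\beta$ with $\beta\mathbf 1=0$ occurs, by taking $\phi_{il}=\beta_{ii}+\beta_{ll}-2\beta_{il}$. Throughout, the *noise level* $\epsilon$ is a positive number with $\|\beta\|_{\rm op}\le\epsilon$.

For a $k\times k$ orthogonal matrix $Q$, the errors to be estimated are
$$\chi=Q\hat L_k-L_k,\qquad \psi=Q\hat L_k^\sharp-L_k^\sharp .$$

For $m\le k$, call $Q$ an *$m$-alignment* if
$$L_m\hat L_k^TQ^T=[\,G\;\;0\,]$$
with $G$ a symmetric positive semidefinite $m\times m$ matrix. One always exists: if $L_m\hat L_k^T=U[\,\Sigma\;\;0\,]W^T$ is a singular value decomposition, take $Q=\operatorname{diag}(U,I)W^T$. A $k$-alignment is the usual Procrustes solution [6]. An $m$-alignment is the Procrustes solution for the target $L_m$ padded with zero rows.

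### 2.2 The embedding and triangulation matrices

For $j\le k$ put
$$g_j=\lambda_j-\lambda_{k+1}.$$
We say that coordinate $j$ is *resolved* if $g_j\ge3\epsilon$. For a set $J$ of indices, $\chi_J$ and $\psi_J$ consist of the rows indexed by $J$, and $V_J$ has columns $v_i$, $i\in J$. Our main result is the following.

**Theorem 1.** *Let coordinate $m\le k$ be resolved, put $\theta=\epsilon/g_m\le1/3$, and let $Q$ be an $m$-alignment. For every $J\subseteq\{1,\dots,m\}$ with largest element $j$, and every unitarily invariant norm,*

$$\|\chi_J\|\le(1+6\theta)\,\frac{\lambda_j^{1/2}}{\lambda_j-\lambda_{k+1}}\,\|\beta V_J\|,\qquad \|\psi_J\|\le(1+6\theta)\,\frac{\lambda_j^{-1/2}}{\lambda_j-\lambda_{k+1}}\,\|\beta V_J\|. \tag{2}$$

*The last $k-m$ rows of $Q\hat L_k$ form a matrix of operator norm at most $\sqrt{\lambda_{m+1}+\epsilon}$.*

The proof is in Section 4.2. Three features are worth noting.

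- The theorem allows $\lambda_k=\lambda_{k+1}$, or $\lambda_k=0$, and $\hat L_k^\sharp$ may be arbitrarily large. With $m$ maximal, one matrix $Q$ serves all resolved coordinates, and the factor $1+6\theta$ is at most 3.
- Taking $J=\{j\}$ bounds the error in coordinate $j$ by the action of the noise on the single vector $v_j$.
- If $g_k>0$, take $m=k$ and $J=\{1,\dots,k\}$, and let the perturbation tend to zero. The rates (1) are then replaced by
$$\frac{\lambda_k^{1/2}}{2(\lambda_k-\lambda_{k+1})}\|\phi\|\quad\text{and}\quad\frac{1}{2\lambda_k^{1/2}(\lambda_k-\lambda_{k+1})}\|\phi\|.$$
The first term of each bound disappears, and $\lambda_1$ becomes $\lambda_k$.

No other choice of $Q$ improves the leading coefficients in (2).

**Proposition 2.** *Let $j\le k$ and $g_j>0$, and suppose that $\lambda_{k+1}$ is an eigenvalue of $B$ on $\mathbf 1^\perp$. There are perturbations with $\|\beta\|_{\rm op}=\epsilon\to0$ and $\beta v_j\neq0$ such that, for every orthogonal $Q$ and every $J$ with largest element $j$,*
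$$\|\chi_J\|\ge(1-o(1))\frac{\lambda_j^{1/2}}{g_j}\|\beta V_J\|,\qquad\|\psi_J\|\ge(1-o(1))\frac{\lambda_j^{-1/2}}{g_j}\|\beta V_J\|.$$

The condition on $\lambda_{k+1}$ is automatic if $\lambda_{k+1}>0$, and also if $\Delta$ is Euclidean and $n\ge k+2$.

### 2.3 Triangulated points

The error in the input for a point $a$ is $e_a=\hat b_a-b_a=-\frac12H(\zeta_a-\phi\mathbf 1/n)$. We measure the position of $a$ relative to the landmarks by
$$h_j(a)=\big|(B^2+\lambda_j^2I)^{-1/2}b_a\big|,$$
a variant of the ridge leverage scores of [7].

**Corollary 3.** *In the situation of Theorem 1, every point $a$ satisfies*
$$\big|[Q\hat x_a-x_a]_J\big|\le\frac{2|e_a|}{\lambda_j^{1/2}}+\frac{6\lambda_j^{1/2}}{g_j}\,\epsilon\,h_j(a).$$

*Proof.* Write $b_a=Bw+r$, where
$$w=B(B^2+\lambda_j^2I)^{-1}b_a,\qquad r=\lambda_j^2(B^2+\lambda_j^2I)^{-1}b_a.$$
Then $|w|^2+|r|^2/\lambda_j^2=h_j(a)^2$ and $\hat b_a=\hat Bw+r+e_a-\beta w$. Since $L_k^\sharp B=L_k$ and $\hat L_k^\sharp\hat B=\hat L_k$,
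$$Q\hat x_a-x_a=\chi w+\psi r+Q\hat L_k^\sharp(e_a-\beta w). \tag{3}$$
By (2), the rows of $Q\hat L_k^\sharp$ indexed by $J$ have operator norm at most $(1+3\epsilon/g_j)\lambda_j^{-1/2}\le2\lambda_j^{-1/2}$. Using (2) again, together with $g_j\le\lambda_j$, we get
$$\big|[Q\hat x_a-x_a]_J\big|\le\frac{2|e_a|}{\lambda_j^{1/2}}+\frac{\lambda_j^{1/2}}{g_j}\,\epsilon\left(5|w|+\frac{3|r|}{\lambda_j}\right).$$
The bracket is at most $\sqrt{34}\,h_j(a)$ by Cauchy–Schwarz. □

### 2.4 The worst-case total error

Finally we consider all $k$ coordinates together, resolved or not. Here the relevant gaps pair $\lambda_k$ with $\lambda_{k+1}$, then $\lambda_{k-1}$ with $\lambda_{k+2}$, and so on. For $i\le k$ put
$$p_i=\lambda_i-\lambda_{2k+1-i},\qquad \Omega_i=\frac{\epsilon\sqrt{\lambda_i+\epsilon}}{p_i+\epsilon}.$$
Let $\Omega=\operatorname{diag}(\Omega_i)$ and, when $\lambda_k>0$, let $\Omega^\sharp=\operatorname{diag}(\Omega_i/\lambda_i)$.

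**Theorem 4.** *There is an absolute constant $c$ such that the following hold for all $\Delta$, $k$, $\epsilon$ and every unitarily invariant norm.*

*(a) Every $k$-alignment gives $\|\chi\|\le c\|\Omega\|$. If $\lambda_k\ge2\epsilon$, it also gives $\|\psi\|\le c\|\Omega^\sharp\|$.*

*(b) Suppose $B$ has at least $k$ nonnegative eigenvalues on $\mathbf 1^\perp$. Some perturbation with $\|\beta\|_{\rm op}\le\epsilon$ forces $\|\chi\|\ge\|\Omega\|/3$ for every $Q$. If $\lambda_k\ge2\epsilon$, some such perturbation forces $\|\psi\|\ge\|\Omega^\sharp\|/4$ for every $Q$.*

A restriction on $\epsilon$ is needed to control the whole of $\psi$. If $0<\lambda_k\le\epsilon$, then $\beta=-tH$ makes $\hat L_k^\sharp$ unbounded as $t$ increases to $\lambda_k$.

## 3 Examples

### 3.1 Example: evenly spaced eigenvalues

One might hope to control the leading coordinates by applying (1) in a smaller dimension, at a convenient gap. There need not be one.

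Let $k$ be even and $\lambda_i=k+1-i$ for $i\le k+1$. In every dimension up to $k$ the gap is 1, so the coefficients in (1) are at least $\frac12k^{1/2}$ and $\frac12k^{-1/2}$. Noise of constant size can close any of these gaps.

Theorem 1 applies with $m=k/2$ for all $\epsilon\le k/6$. For $J=\{1,\dots,m\}$ it gives
$$\|\chi_J\|\le5k^{-1/2}\|\beta\|,\qquad\|\psi_J\|\le9k^{-3/2}\|\beta\|.$$
Both coefficients improve by a factor of order $k$, and they remain valid for noise of order $k$ times the gap.

### 3.2 Example: noisy Euclidean data

Let the true points be $y_a\in\mathbb R^d$, written in the centred principal axes of the landmarks. Let $\omega_1\ge\dots\ge\omega_d\ge0$ be the standard deviations of the landmarks along these axes. Then $\lambda_i=n\omega_i^2$ and $b_a=\sum_i\lambda_i^{1/2}y_{a,i}v_i$ [1, Section 4.1]. Hence
$$h_j(a)^2=\sum_i\frac{\lambda_i\,y_{a,i}^2}{\lambda_i^2+\lambda_j^2}\le\frac{M_j(a)^2}{n},\qquad\text{where}\quad M_j(a)^2=\sum_i\frac{y_{a,i}^2}{\max(\omega_i,\omega_j)^2}.$$

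Suppose $\|\phi\|_{\rm op}\le n\eta$ and $|\zeta_a|\le\sqrt n\,\eta$. This holds if the entries of $\phi$ and of $\zeta_a$ each have root mean square at most $\eta$. We may take $\epsilon=n\eta/2$, and we have $|e_a|\le\sqrt n\,\eta$.

Run LMDS in any dimension $k\ge d$, and choose $m$ with $\omega_m^2\ge3\eta/2$. Corollary 3 becomes
$$\big|[Q\hat x_a]_J-[y_a]_J\big|\le\big(2+3M_j(a)\big)\frac{\eta}{\omega_j}. \tag{4}$$
If the data have the same second moments as the landmarks, the average of $M_j(a)^2$ is at most $d$. The first $j$ coordinates then have root-mean-square error at most $(2+3\sqrt d)\,\eta/\omega_j$, whatever the values of $\omega_1$ and $\omega_d$.

*Remark.* Suppose instead that $\zeta_a$ is random and independent of $\phi$, with $\mathbb E\,\zeta_a\zeta_a^T\preceq n\eta^2I$. Then (4), with $J=\{j\}$, bounds the root-mean-square error conditional on $\phi$. The reason is that $\zeta_a$ enters (3) only through its inner product with a row determined by $\phi$.

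For independent centred sub-Gaussian errors of fixed size, $\|\phi\|_{\rm op}=O(\sqrt n)$ with high probability [8, Section 4.4]. We may then take $\eta=O(n^{-1/2})$. This gives, for each resolved coordinate of a non-landmark point, the $n^{-1}$ rate for the squared error suggested heuristically in [1, Section 4.4].

## 4 Analysis

We first derive an exact equation for the error. We then use it twice, for the resolved coordinates and for the whole embedding, and finish with the lower bounds.

We use the following standard facts [9], writing $\sigma_r$ for the $r$-th largest singular value.

- The norm $\|A\|$ is nondecreasing in each singular value, and $\|A_1AA_2\|\le\|A_1\|_{\rm op}\|A\|\|A_2\|_{\rm op}$.
- If $A'$ has rank less than $r$, then $\sigma_r(A)\le\|A-A'\|_{\rm op}$.
- (Weyl) $|\hat\lambda_i-\lambda_i|\le\epsilon$ for all $i$.
- (Mirsky) $\|A-A'\|\ge\|\operatorname{diag}(\sigma_r(A)-\sigma_r(A'))\|$.
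- (Löwner–Heinz) If $A\succeq A'\succeq0$, then $A^{1/2}\succeq A'^{1/2}$.

### 4.1 An exact equation for the error

We begin with an estimate for Sylvester equations. The case $q=0$ is classical. The case $q=1/2$ is what removes $\lambda_1$ from the bounds.

**Lemma 5.** *Let $A$ be a real square matrix, not necessarily symmetric, with $x^TAx\ge-\tau|x|^2$ for all $x$, where $\tau\ge0$. Let $\Lambda$ be diagonal with entries at least $\lambda>\tau$, and let $q\in\{0,\frac12\}$. If $AW+W\Lambda=F\Lambda^q$, then*
$$\|W\|\le\frac{\lambda^q}{\lambda-\tau}\|F\|.$$

*Proof.* For $t>\tau$ the inverse $K_t=(A+tI)^{-1}$ exists. If $x=K_ty$, then $x^Ty\ge(t-\tau)|x|^2$. Completing the square gives
$$\left\|K_t-\frac{I}{2(t-\tau)}\right\|_{\rm op}\le\frac1{2(t-\tau)}.$$
Therefore $\|K_t\|_{\rm op}\le1/(t-\tau)$. Since $q\le t/(2(t-\tau))$, we also get $\|tK_t-qI\|_{\rm op}\le t/(t-\tau)-q$.

The function $\Phi(t)=t^qK_t$ tends to zero at infinity, and $\Phi'(t)=t^{q-1}K_t(qI-tK_t)$. Thus
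$$\|\Phi'(t)\|_{\rm op}\le\frac{t^{q-1}}{t-\tau}\left(\frac t{t-\tau}-q\right)=-\frac{d}{dt}\,\frac{t^q}{t-\tau}.$$
Column $i$ of $W$ is $\Phi(\Lambda_{ii})$ applied to column $i$ of $F$. It follows that
$$W=-\int_\lambda^\infty\Phi'(t)\,F\,\Pi_t\,dt,$$
where $\Pi_t$ projects onto the coordinates with $\Lambda_{ii}\le t$. Taking norms under the integral proves the lemma. □

Now fix any $m\le k$ and any $m$-alignment $Q$. No hypothesis on the eigenvalues is needed yet. It is convenient to transpose, so put
$$V=[v_1\cdots v_m],\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad X=V\Lambda^{1/2},$$
$$(Q\hat L_k)^T=[\,Y\;\;Y'\,],\qquad(Q\hat L_k^\sharp)^T=[\,Z\;\;Z'\,],\qquad E=Y-X,$$
where $Y$ and $Z$ have $m$ columns. On $n\times m$ matrices a subscript $J$ selects columns, so $E_J=\chi_J^T$. We write $\Lambda_J$ for the corresponding diagonal block, and $\sigma=\|E\|_{\rm op}$.

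Let $P=(\hat L_k^\sharp)^T\hat L_k$ be the orthogonal projection onto the retained eigenvectors of $\hat B$, and let $R=I-P$. Split $\hat B=\hat B_k+\hat B_\perp$, where $\hat B_k=\hat L_k^T\hat L_k$ and $\hat B_\perp=R\hat B$. Put
$$\mu=\lambda_{k+1},\qquad\nu=\mu+\epsilon.$$
By Weyl's inequality, $T=\nu R-\hat B_\perp$ is positive semidefinite.

The definition of an alignment says that $X^TY=G$ and $X^TY'=0$. We also have $RY=RZ=0$. Hence
$$\hat B_kX=YG,\qquad PX=ZG,\qquad X^TE=G-\Lambda,\qquad RE=-RX. \tag{5}$$
Since $BX=X\Lambda$, it follows that
$$YX^TE+E\Lambda=YG-X\Lambda=(\hat B_k-B)X=\beta X+\hat B_\perp E. \tag{6}$$
Move the last term to the left and add $\nu RE=-\nu RX$. This gives the basic equation
$$(YX^T+T)E+E\Lambda=F\Lambda^{1/2},\qquad F=(\beta-\nu R)V. \tag{7}$$

Because $\Lambda$ is diagonal, (7) can be restricted to any set of columns. Moreover
$$x^TYX^Tx=\tfrac14|(X+Y)^Tx|^2-\tfrac14|E^Tx|^2\ge-\tfrac14\sigma^2|x|^2.$$
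So Lemma 5 with $q=1/2$ gives, for $j=\max J$,
$$\|E_J\|\le\frac{\lambda^{1/2}}{\lambda-\sigma^2/4}\,\|F_J\|\qquad\text{whenever }\ \sigma^2/4<\lambda\le\lambda_j. \tag{8}$$

Next, $-\hat B_\perp(RV_J)+(RV_J)\Lambda_J=-R\beta V_J$. If $\lambda_j>\nu$, Lemma 5 with $q=0$ gives
$$\|RV_J\|\le\frac{\|\beta V_J\|}{\lambda_j-\nu},\qquad\text{and hence}\qquad\|F_J\|\le\frac{\lambda_j}{\lambda_j-\nu}\|\beta V_J\|. \tag{9}$$
The first of these is the $\sin\Theta$ theorem of Davis and Kahan [10].

Finally, suppose $\lambda_m>0$ and put $E^\sharp=Z-X\Lambda^{-1}$, so that $E^\sharp_J=\psi_J^T$. By (5), $Z\Lambda-X=Z(\Lambda-G)-RX$. In other words,
$$E^\sharp=\Gamma E\Lambda^{-1},\qquad\Gamma=R-ZX^T. \tag{10}$$

It remains to bound the two numbers $\sigma$ and $\|\Gamma\|_{\rm op}$.

### 4.2 The resolved coordinates

*Proof of Theorem 1.* Put
$$s=\frac{\epsilon}{\lambda_m-\nu}=\frac{\theta}{1-\theta}\le\frac12,\qquad\gamma=\sqrt{1-s}.$$
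By (9), $\|RV\|_{\rm op}\le s$ and $\|F\|_{\rm op}\le\lambda_ms$.

First we bound $G$ from below. Since $\hat B_\perp\preceq\nu R$,
$$V^T\hat B_kV=\Lambda+V^T(\beta-\hat B_\perp)V\succeq\Lambda+V^TF\succeq(1-s)\Lambda.$$
Thus $G^2=X^T\hat B_kX\succeq\gamma^2\Lambda^2$. Taking square roots,
$$G\succeq\gamma\Lambda. \tag{11}$$

Next we bound $\sigma$. Substituting $Y=X+E$ and $X^TE=G-\Lambda$ turns (7) into
$$(XX^T+T)E+EG=F\Lambda^{1/2}.$$
Take unit vectors with $Ez=\sigma u$ and $E^Tu=\sigma z$. Multiply the equation by $u^T$ on the left and $z$ on the right. The first term is nonnegative, so
$$\sigma\gamma|\Lambda^{1/2}z|^2\le\sigma z^TGz\le\lambda_ms\,|\Lambda^{1/2}z|.$$
As $|\Lambda^{1/2}z|^2\ge\lambda_m$, we obtain $\sigma^2\le\lambda_ms^2/(1-s)\le\lambda_js$.

Now combine (8), at $\lambda=\lambda_j$, with (9). We have $\lambda_j-\nu\ge(1-\theta)g_j$ and $(1-s/4)(1-\theta)=1-5\theta/4$. Therefore
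$$\|E_J\|\le\frac1{1-5\theta/4}\cdot\frac{\lambda_j^{1/2}}{g_j}\,\|\beta V_J\|. \tag{12}$$

We turn to the triangulation matrix. By (5) and (11), $Z=PXG^{-1}$. This formula contains no reciprocals of eigenvalues of $\hat B$, which is why small ones do no harm. From (11) we have $\Lambda^{1/2}G^{-1}\Lambda^{1/2}\preceq\gamma^{-1}I$, and so
$$|\Gamma x|^2=|Rx|^2+|PXG^{-1}X^Tx|^2\le\gamma^{-2}\big(|Rx|^2+|V^Tx|^2\big).$$
The Gram matrix of $[\,R\;\;V\,]$ has diagonal blocks $R$ and $I$ and off-diagonal block $RV$. Its operator norm is therefore at most $1+s$, and
$$\|\Gamma\|_{\rm op}^2\le\frac{1+s}{1-s}=\frac1{1-2\theta}.$$
By (10), $\|E_J^\sharp\|\le(1-2\theta)^{-1/2}\lambda_j^{-1}\|E_J\|$.

Together with (12), this proves both bounds in (2) with the factor $(1-5\theta/4)^{-1}(1-2\theta)^{-1/2}$. This factor is convex on $[0,1/3]$, with endpoint values $1$ and $12\sqrt3/7<3$. Hence it is at most $1+6\theta$.

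For the last assertion, let $\rho=\|Y'\|_{\rm op}$ and $y=Y'z'$, where $z'$ is a leading unit right singular vector of $Y'$. Then $Ry=0$ and $V^Ty=0$, so
$$\rho^4=|Y'^Ty|^2\le y^T\hat B_ky=y^T\hat By\le(\lambda_{m+1}+\epsilon)\rho^2.\qquad\square$$

*Remark.* When $m=k$ and $g_k>0$, the formulas $G=(X^T\hat B_kX)^{1/2}$, $Y=\hat B_kXG^{-1}$ and $Z=PXG^{-1}$ show that the aligned matrices are analytic in $\hat B$ near $B$. So they have first-order expansions of the kind asserted in [1, Theorem 5], with the improved rates of Section 2.2.

### 4.3 The whole embedding

In this section $m=k$. The matrix $G$ may now be singular, so we need a different bound on $\sigma$.

**Lemma 6.** *Every $k$-alignment satisfies $\sigma^2\le2\mu+4\epsilon$.*

*Proof.* Let $B_\perp=B-XX^T$. Since $\hat BY=YY^TY$, the calculation (6) with the two inputs exchanged gives
$$XY^TE+EY^TY=\beta Y+B_\perp E.$$
Add this to (6) and put $S=X+Y$. We have
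$$XY^T+YX^T=\tfrac12(SS^T-EE^T),\qquad X^TX+Y^TY=\tfrac12(S^TS+E^TE).$$
The terms cubic in $E$ cancel, leaving
$$\tfrac12(SS^TE+ES^TS)=\beta S+(B_\perp+\hat B_\perp)E. \tag{13}$$

Assume $\sigma>0$, and take unit vectors with $Ez=\sigma u$ and $E^Tu=\sigma z$. Put $x=Xz$, $y=Yz$ and $\xi=|x+y|$. Since $x^Ty=z^TGz\ge0$, we have $\sigma^2\le|x|^2+|y|^2\le\xi^2$. Also $B_\perp x=\hat B_\perp y=0$, so
$$\sigma^2u^T(B_\perp+\hat B_\perp)u=y^TB_\perp y+x^T\hat B_\perp x\le\nu\xi^2.$$
Multiplying (13) by $u^T$ and $z$ gives $\sigma\xi^2/2\le\epsilon\xi+\nu\xi^2/\sigma$. Hence $\sigma^2\le2\epsilon\sigma/\xi+2\nu\le2\epsilon+2\nu$. □

*Proof of Theorem 4(a).* Let $J_1=\{1,\dots,l\}$ be the set of $i\le k$ with $\lambda_i\ge2\mu+4\epsilon$, and let $J_2=\{l+1,\dots,k\}$. Either set may be empty. Note that $\Omega_i\ge\epsilon/\sqrt{\lambda_i+\epsilon}$ for all $i$.

For $j\in J_1$ we have $\sigma^2/4\le\lambda_j/4$, $\nu\le\lambda_j/2$ and $\epsilon\le\lambda_j/4$. So (8) and (9) give
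$$\|E_{\{1,\dots,j\}}\|_{\rm op}\le\frac{8\epsilon}{3\sqrt{\lambda_j}}\le3\Omega_j.$$
This submatrix omits $l-j$ columns of $E_{J_1}$. Hence $\sigma_{l+1-j}(E_{J_1})\le3\Omega_j$, and similarly $\sigma_{l+1-j}(E_{J_1}\Lambda_{J_1}^{-1})\le3\Omega_j/\lambda_j$. It follows that
$$\|E_{J_1}\|\le3\|\Omega\|\qquad\text{and, if }\lambda_k>0,\qquad\|E_{J_1}\Lambda_{J_1}^{-1}\|\le3\|\Omega^\sharp\|. \tag{14}$$

For the other columns we claim that
$$\|E_{J_2}\|\le64\,\|\operatorname{diag}(\Omega_i)_{i\in J_2}\|. \tag{15}$$

*Case $\mu\le4\epsilon$.* For $i\in J_2$ we have $\lambda_i<12\epsilon$, so $\Omega_i\ge\sqrt{\epsilon/13}$. By Lemma 6, every singular value of $E_{J_2}$ is at most $\sqrt{12\epsilon}\le13\Omega_i$. This proves (15).

*Case $\mu>4\epsilon$.* Now $\sigma^2/4\le3\mu/4$, so (8) at $\lambda=\mu$ gives $\|E_{J_2}\|\le4\mu^{-1/2}\|F_{J_2}\|$.

Fix $i=k+1-r\in J_2$. Let $R'$ be the projection defined like $R$, but for embedding dimension $k+r-1$. The operator norm of $R'V_{\{l+1,\dots,i\}}$ is at most 1. By (9) in that dimension, it is also at most $\epsilon/(p_i-\epsilon)$ when $p_i>\epsilon$. It is therefore at most $3\epsilon/(p_i+\epsilon)$.

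After padding with zero columns, this matrix differs from $RV_{J_2}$ by a matrix of rank at most $2r-2$. Indeed $R-R'$ has rank at most $r-1$, and $r-1$ columns were omitted. Consequently
$$\sigma_{2r}(F_{J_2})\le\sigma_{2r-1}(F_{J_2})\le\epsilon+\frac{3\nu\epsilon}{p_i+\epsilon}\le\frac{4\epsilon(\lambda_i+\epsilon)}{p_i+\epsilon}\le8\sqrt\mu\,\Omega_i,$$
where the last step uses $\lambda_i+\epsilon<4\mu$. Treating the odd and even singular values separately gives $\|F_{J_2}\|\le16\sqrt\mu\,\|\operatorname{diag}(\Omega_i)_{i\in J_2}\|$. This proves (15).

From (14) and (15) we obtain $\|\chi\|\le67\|\Omega\|$.

Now let $\lambda_k\ge2\epsilon$. Then $\|Z\|_{\rm op}^2=1/\hat\lambda_k\le2/\lambda_k$ and $\sigma^2\le4\lambda_k$. Since $ZY^T=P$, we have $\Gamma=R-P+ZE^T$, and so $\|\Gamma\|_{\rm op}\le1+\sqrt8<4$. On $J_2$ the eigenvalues lie between $\lambda_k$ and $4\lambda_k$, so (15) gives $\|E_{J_2}\Lambda_{J_2}^{-1}\|\le256\|\Omega^\sharp\|$. By (10) and (14), $\|\psi\|\le4(3+256)\|\Omega^\sharp\|$. □

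### 4.4 Lower bounds

If a vector $w$ is orthogonal to the retained eigenvectors of $\hat B$, then for every $Q$
$$\chi w=-L_kw,\qquad\psi w=-L_k^\sharp w. \tag{16}$$

*Proof of Proposition 2.* Take $w=v_{k+1}$ if $\mu>0$. Otherwise let $w$ be a unit null vector of $B$ in $\mathbf 1^\perp$. Put $\beta=\epsilon(v_jw^T+wv_j^T)$. Then $\beta V_J$ has the single nonzero singular value $\epsilon$.

In the plane of $v_j$ and $w$, one eigenvalue rises above $\lambda_j$ and the other falls below $\mu$. The second is discarded. Its unit eigenvector $\hat w$ satisfies $|v_j^T\hat w|=\sin\alpha$, where $\tan2\alpha=2\epsilon/g_j$ and $0<\alpha<\pi/4$.

By (16), $\sigma_1(\chi_J)\ge\lambda_j^{1/2}\sin\alpha$ and $\sigma_1(\psi_J)\ge\lambda_j^{-1/2}\sin\alpha$. Since $\sin\alpha=(1-o(1))\epsilon/g_j$, the result follows. □

*Proof of Theorem 4(b).* We use two perturbations. In statements about $\psi$ we assume $\lambda_k\ge2\epsilon$.

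The first is $\beta=\epsilon H$, which gives $\hat\lambda_i=\lambda_i+\epsilon$ for $i\le k$. Put $a_i=\sqrt{\lambda_i+\epsilon}-\sqrt{\lambda_i}$. Mirsky's inequality gives
$$\|\chi\|\ge\|\operatorname{diag}(a_i)\|,\qquad\|\psi\|\ge\left\|\operatorname{diag}\left(\frac{a_i}{\sqrt{\lambda_i(\lambda_i+\epsilon)}}\right)\right\|\ge\sqrt{\tfrac23}\,\|\operatorname{diag}(a_i/\lambda_i)\|.$$

For the second, consider each $i\le k$ with $\lambda_{2k+1-i}>0$. Rotate the plane of $v_i$ and $v_{2k+1-i}$ through an angle with $\sin\alpha_i=\epsilon/(p_i+\epsilon)$. Put $\alpha_i=0$ for the other $i$. These planes are mutually orthogonal, so conjugating $B$ by the rotations changes it by $\max_ip_i\sin\alpha_i<\epsilon$ in operator norm.

To break any tie at $k$, add a small positive multiple of the projection onto the span of the rotated $v_1,\dots,v_k$. The rotated vectors $v_{2k+1-i}$ are then discarded. With $d_i=\sqrt{\lambda_i}\sin\alpha_i$, equation (16) gives
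$$\|\chi\|\ge\|\operatorname{diag}(d_i)\|,\qquad\|\psi\|\ge\|\operatorname{diag}(d_i/\lambda_i)\|.$$

If $\lambda_{2k+1-i}>0$, then $\Omega_i=\sqrt{\lambda_i+\epsilon}\,\sin\alpha_i\le a_i+d_i$. Otherwise $\Omega_i=\epsilon/\sqrt{\lambda_i+\epsilon}\le2a_i$. In both cases $\Omega_i\le2a_i+d_i$. By the triangle inequality, one of the two perturbations forces $\|\chi\|\ge\|\Omega\|/3$, and one forces $\|\psi\|\ge\|\Omega^\sharp\|/(1+\sqrt6)\ge\|\Omega^\sharp\|/4$. □

If $B$ is positive semidefinite, so is $\hat B$ in both constructions. For Euclidean data, the lower bounds of Theorem 4 are therefore achieved by Euclidean perturbations.

## 5 Discussion

We close by comparing these results with the nearest earlier work.

### 5.1 Finite perturbation bounds for MDS

The closest results for LMDS are those of [3], which are also used in the analysis of sequential lateration in [11]. They concern the setting of Section 3.2 with $k=d$ and $\omega_d>0$.

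In our notation, Corollary 2 of [3] assumes $\omega_d^2\ge2\eta$ and bounds the root-mean-square landmark error by $\sqrt d\,(\omega_1/\omega_d+2)\,\eta/\omega_d$. For data distributed like the landmarks, Corollary 3 of [3] multiplies the landmark error by a further factor of order at least $(\omega_1/\omega_d)^2$.

The bound $(2+3\sqrt d)\,\eta/\omega_d$ from (4) removes all three powers of the aspect ratio. In addition, (4) holds point by point and still controls the leading coordinates when $\omega_d=0$.

The rates of [4] are minimax optimal in $n$ for well-conditioned configurations. That paper also gives uniform bounds for the landmarks themselves under heavy-tailed noise, which we do not address.

### 5.2 Procrustes inequalities

Suppose both $B$ and $\hat B$ are positive semidefinite of rank at most $k$, so that nothing is truncated. In this case bounds on $\chi$ without $\lambda_1$ are known: see Tu et al. [12] for the Frobenius norm and [3, Theorem 1] for Schatten norms.

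In the same setting, Bhojanapalli, Neyshabur and Srebro [13] use a Frobenius inequality in which the error is weighted by the configuration. This is the nearest antecedent we know for the coordinatewise form of (2). Like [12] and [13], we rely on the symmetry and positivity of $X^TY$ after alignment. Equation (7) extends this approach to truncated and indefinite matrices, and (10) extends it to triangulation.

### 5.3 Estimates without a gap

Comparing a small eigenspace with a larger perturbed one is an idea of Davis and Kahan [10]. It underlies gap-free analyses such as that of Allen-Zhu and Li [14], and it is the source of (9). Such estimates bound angles between subspaces. Theorem 1 must also control the scaling and mixing inside the retained subspace, with the same $Q$ for both matrices.

Taing and Levin [15] study network embeddings whose dimension is too large, assuming random noise and a well-separated low-rank signal. Tran and Vishnoi [16] bound perturbations of low-rank approximations to an inverse matrix, under a gap condition.

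## Conclusion

The stability of Landmark MDS can be assessed one coordinate at a time. A coordinate is reliable, for landmarks and triangulated points alike, once its eigenvalue exceeds the first discarded eigenvalue by a few times the noise level. Theorem 1 gives its sensitivity with the best leading constant. Theorem 4 gives the order of the total error, with constants that we have not tried to optimise.

As in [1], the comparison is made up to an orthogonal transformation which depends on the true data. The results show that the output contains an accurate copy of the resolved coordinates. They do not guarantee that a final PCA step will rank those coordinates first.
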